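\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}[mytheorem]{Corollary}
\newtheorem{mylemma}[mytheorem]{Lemma}
\newtheorem{myproposition}[mytheorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{\LARGE A Short Lyapunov Proof of Input-to-State Stability for an Euler-Bernoulli Beam with In-domain Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the stability theorem of Badkoubeh, Zheng and Zhu for a simply supported-shear hinged Euler-Bernoulli beam with point forces and one point damper. The damper is placed at $p/q$ with $p$ odd. This parity condition is missing from the original statement, which is false without it; we cover every location at which the conclusion holds. The proof adds one explicit cross term to the energy. A single differential inequality then yields both the exponential decay of the closed loop and the admissibility of the point inputs, two facts that the original proof quotes from the literature. All constants are explicit.
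\end{abstract}

\section{Introduction}\label{Sec: Introduction}
The present work concerns a flexible beam that is shaped by $N$ point actuators and stabilized by velocity feedback at one further point $\xi\in(0,1]$. Badkoubeh, Zheng and Zhu \cite{BZZ} introduced a flatness-based control scheme for this system, motivated by deformable micro-mirrors. Their scheme rests on an input-to-state stability estimate \cite[Theorem~4]{BZZ}: in the energy norm, the state is bounded by an exponentially decaying term plus a multiple of the supremum of the input. The estimate is stated there for every rational $\xi$. However, if the numerator of $\xi$ in lowest terms is even, the damper sits at a node of a vibration mode, and that mode never decays. The correct condition, due to Ammari and Tucsnak \cite{AT00}, is that $\xi=p/q$ with $p$ odd.

The difficulty of the theorem lies in two facts. The damped semigroup is exponentially stable, and the point inputs are admissible, which means that square-integrable forces keep the state in the energy space. The proof in \cite{BZZ} quotes both, referring to \cite{AT00,CDKP}. The argument of \cite{AT00}, put in abstract form in \cite{AT01}, has three stages. An observability inequality for the undamped beam is obtained from Fourier series in time. A regularity estimate for the beam under a point force is obtained by the Laplace transform and a bound on the transfer function. Finally, damped and undamped solutions are compared. Other approaches to beams with dissipative joints use resolvent estimates \cite{Rebarber}, Riesz bases \cite{AS}, or multipliers with a compactness-uniqueness argument \cite{Ammari}.

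The proof given here replaces these stages by one identity, valid along the damped motion at every point $x$ of the beam. It expresses the squared velocity at $x$ as a weighted sum of modal energies, plus a time derivative, plus a term controlled by the damping force. At the damper, the identity bounds the energy by the velocity, which gives decay. At the other actuators, it bounds the velocity by the energy, which gives admissibility. Beyond the semigroup theory needed to define solutions, we use only a sine expansion in space, the Cauchy-Schwarz inequality and the bound $\sum n^{-4/3}\leq 4$.

Two ideas are borrowed. Adding a small cross term to the energy is a classical method (see, e.g., \cite{HZ,KZ}), and a nonlocal correction was recently used by Coron \cite{Coron26} for the wave equation with locally distributed damping. Removing the interaction of two modes by dividing by the difference of their eigenvalues is the device behind the compensating matrices of Shizuta and Kawashima \cite{SK,Humpherys} and the mean value theorem of Montgomery and Vaughan \cite{MV}. Our observation is that, for the beam, the resulting double series converges absolutely even when one of its arguments is a Dirac mass. Point forces can therefore be estimated directly.

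Section~\ref{Sec: Model} recalls the model and the notion of solution. Section~\ref{Sec: Identity} establishes the identity, and Section~\ref{Sec: Stability} deduces the stability theorem and the convergence of the regulation error. Section~\ref{Sec: Conclusion} concludes. The appendices contain two complements, neither of which is needed for the theorem.

\section{Model of the Closed-loop Beam}\label{Sec: Model}
Let $k>0$, $N\geq1$ and $x_1,\ldots,x_N,\xi\in(0,1]$; the point $\xi$ is denoted by $x_{N+1}$ in \cite{BZZ}. The displacement $w$ is governed by
\begin{subequations}\label{beam}
\begin{align}
 &w_{tt}+w_{xxxx}+kw_t(\xi,t)\delta(x-\xi)=\sum_{j=1}^N\alpha_j(t)\delta(x-x_j),\\
 &w(0,t)=w_x(1,t)=w_{xx}(0,t)=w_{xxx}(1,t)=0. \label{BC}
\end{align}
\end{subequations}
The state $z=(w,v)$, with $v=w_t$, belongs to the real Hilbert space $X=\Phi\times L^2(0,1)$, where
\[
 \Phi=\{u\in H^2(0,1);\ u(0)=u_x(1)=0\},\qquad
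 \langle u,\phi\rangle_\Phi=\int_0^1u_{xx}\phi_{xx}\,\dd x .
\]
Note that $\max|u|\leq\max|u_x|\leq\|u\|_\Phi$ for $u\in\Phi$.

The closed-loop operator is $A(w,v)=(v,-w_{xxxx}-kv(\xi)\delta(x-\xi))$. Precisely, $\mathcal D(A)$ consists of the pairs $(w,v)\in\Phi\times\Phi$ for which some $g\in L^2(0,1)$ satisfies
\begin{equation}\label{defA}
 \langle g,\phi\rangle_{L^2}=-\langle w,\phi\rangle_\Phi-kv(\xi)\phi(\xi),\qquad\forall\,\phi\in\Phi,
\end{equation}
and then $A(w,v)=(v,g)$. As usual, a force at the end point acts through the shear: for $\xi=1$, \eqref{defA} gives $w_{xxx}(1)=kv(1)$. For $z=(w,v)$ and $\tilde z=(\tilde w,\tilde v)$ in $\mathcal D(A)$, we have
\begin{equation}\label{form}
 \langle Az,\tilde z\rangle_X=\langle v,\tilde w\rangle_\Phi-\langle w,\tilde v\rangle_\Phi-kv(\xi)\tilde v(\xi).
\end{equation}
In particular, $\langle Az,z\rangle_X=-kv(\xi)^2$, so $A$ is dissipative. Given $(v,g)\in X$, the Riesz representation theorem solves \eqref{defA} uniquely for $w$. Thus $A$ has a bounded inverse, and $\mu-A$ is onto for small $\mu>0$. By the Lumer-Phillips theorem \cite[Section~1.4]{Pazy}, a dissipative operator on a Hilbert space with this last property is densely defined and generates a $C_0$-semigroup of contractions $S(t)$.

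Let $J(w,v)=(w,-v)$. By \eqref{form}, $JA$ is symmetric. Having a bounded inverse, it is self-adjoint, and so
\begin{equation}\label{adjoint}
 A^*=JAJ,\qquad S^*(t)=JS(t)J .
\end{equation}
For $(w,v)\in\Phi\times\Phi$, set $B^*(w,v)=(v(x_1),\ldots,v(x_N))$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^N$ and use the same notion of solution as \cite[Eq.~(22)]{BZZ}.

\begin{mydef}\label{Def: solution}
Let $z^0\in X$ and $\alpha\in L^2_{\rm loc}([0,\infty);\mathbb R^N)$. A solution of \eqref{beam} with initial state $z^0$ is a function $z:[0,\infty)\to X$ such that, for all $\tau\geq0$ and $y\in\mathcal D(A^*)$,
\begin{equation}\label{solution}
 \langle z(\tau),y\rangle_X=\langle z^0,S^*(\tau)y\rangle_X+\int_0^\tau\alpha(t)\cdot B^*S^*(\tau-t)y\,\dd t .
\end{equation}
\end{mydef}

We will show that the integral is a bounded functional of $y\in X$. Identity \eqref{solution} then extends by continuity to all $y\in X$, which is how it is written in \cite{BZZ}.

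\section{An Identity for the Velocity at a Point}\label{Sec: Identity}
For $n\geq1$, let
\[
 \varphi_n(x)=\sqrt2\,\sin\bigl((n-\tfrac12)\pi x\bigr),\qquad \omega_n=(n-\tfrac12)^2\pi^2 .
\]
The $\varphi_n$ form an orthonormal basis of $L^2(0,1)$. We identify $u\in L^2(0,1)$ with its sequence of coefficients $u_n=\langle u,\varphi_n\rangle_{L^2}$, so that $\|u\|_{\ell^\infty}\leq\|u\|_{L^2}$. If $u\in\Phi$, two integrations by parts give $(u_{xx})_n=-\omega_nu_n$, whence
\begin{equation}\label{Parseval}
 \langle u,\varphi_n\rangle_\Phi=\omega_n^2u_n,\qquad \|u\|_\Phi^2=\sum_n\omega_n^2u_n^2 .
\end{equation}
In this case $\sum_n|u_n|<\infty$, and $u(x)=\sum_nu_n\varphi_n(x)$ at every point.

For $x\in[0,1]$, $u\in\Phi$ and a bounded sequence $g$, define
\begin{equation}\label{defP}
 P_x(u,g)=\sum_{n,m}K_{nm}\,\varphi_n(x)\varphi_m(x)\,u_ng_m,\qquad
 K_{nn}=\frac12,\qquad K_{nm}=\frac{2\omega_n^2}{\omega_n^2-\omega_m^2}\quad(m\neq n).
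\end{equation}

\begin{mylemma}\label{Lem: bound}
The series \eqref{defP} converges absolutely, and $|P_x(u,g)|\leq8\|u\|_\Phi\|g\|_{\ell^\infty}$.
\end{mylemma}
\begin{IEEEproof}
Since $n+m-1\geq\max(n,|n-m|)$, we have
\[
 |\omega_n-\omega_m|=\pi^2|n-m|(n+m-1)\geq\pi^2n^{2/3}|n-m|^{4/3}.
\]
Using $\omega_n\geq\pi^2n^2/4$ and $\sum_{l\geq1}l^{-4/3}\leq4$, we get
\[
 \frac1{\omega_n}\sum_m|K_{nm}|\leq\frac1{2\omega_n}+\sum_{m\neq n}\frac2{|\omega_n-\omega_m|}
 \leq\frac{2+16}{\pi^2n^{2/3}}\leq\frac2{n^{2/3}} .
\]
As $|\varphi_n\varphi_m|\leq2$, the absolute values of the terms of \eqref{defP} add up to at most $4\|g\|_{\ell^\infty}\sum_nn^{-2/3}\omega_n|u_n|$. By the Cauchy-Schwarz inequality and \eqref{Parseval}, the last sum is at most $2\|u\|_\Phi$.
\end{IEEEproof}

\begin{mylemma}\label{Lem: identity}
Let $(w,v)=S(t)z^0$ with $z^0\in\mathcal D(A)$, and let $f_m=-kv(\xi)\varphi_m(\xi)$ be the coefficients of the damping force. Then, for every $x\in[0,1]$,
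\begin{equation}\label{identity}
 \frac{\dd}{\dd t}P_x(w,v)=v(x)^2-E_x+P_x(w,f),\qquad\text{where}\quad
 E_x=\frac12\sum_n\varphi_n(x)^2\bigl(\omega_n^2w_n^2+v_n^2\bigr).
\end{equation}
\end{mylemma}
\begin{IEEEproof}
The trajectory stays in $\mathcal D(A)$ and is $C^1$ with values in $X$, with $\dot w=v\in\Phi$. Taking $\phi=\varphi_m$ in \eqref{defA} gives $\dot v=f-h$, where $h_m=\omega_m^2w_m$. In particular, $h$ is a bounded sequence. By Lemma~\ref{Lem: bound} and the product rule,
\[
 \frac{\dd}{\dd t}P_x(w,v)=P_x(v,v)-P_x(w,h)+P_x(w,f).
\]
These series converge absolutely, so we may pair the terms $(n,m)$ and $(m,n)$. For $m\neq n$, we have $K_{nm}+K_{mn}=2$ and $K_{nm}\omega_m^2+K_{mn}\omega_n^2=0$. Therefore
\[
 P_x(v,v)=v(x)^2-\frac12\sum_n\varphi_n(x)^2v_n^2,\qquad
 P_x(w,h)=\frac12\sum_n\varphi_n(x)^2\omega_n^2w_n^2,
\]
and \eqref{identity} follows.
\end{IEEEproof}

\section{Stability of the Inhomogeneous System}\label{Sec: Stability}
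We can now prove Theorem~4 of \cite{BZZ}, with the parity condition included.

\begin{mytheorem}\label{Th: stability}
Let $k>0$, and let $\xi=p/q\in(0,1]$, where $p,q$ are positive integers and $p$ is odd. Set
\[
 \lambda=\frac{k}{6q^2(1+289k^2q^2)} .
\]
For all $z^0\in X$ and $\alpha\in L^2_{\rm loc}([0,\infty);\mathbb R^N)$, System~\eqref{beam} has a unique solution, and
\begin{equation}\label{fading}
 \|z(\tau)\|_X\leq\sqrt3\,e^{-\lambda\tau}\|z^0\|_X
 +\left(\frac N{4\lambda}\int_0^\tau e^{-2\lambda(\tau-t)}|\alpha(t)|^2\dd t\right)^{1/2}.
\end{equation}
In particular, if $\alpha$ is essentially bounded, then for $0\leq\tau\leq T<\infty$,
\begin{equation}\label{ISS}
 \|z(\tau)\|_X\leq C_1e^{-\lambda\tau}\|z^0\|_X+C_2\|\alpha\|_{L^\infty(0,T)},
\end{equation}
with $C_1=\sqrt3$ and $C_2=\lambda^{-1}\sqrt{N/8}$.
\end{mytheorem}
\begin{IEEEproof}
Consider first $z=(w,v)=S(t)z^0$ with $z^0\in\mathcal D(A)$, and let $E=\|z\|_X^2$. By \eqref{form}, $\dot E=-2kv(\xi)^2$. The number $(n-\frac12)\xi$ is an odd multiple of $1/(2q)$, so $\frac12\varphi_n(\xi)^2\geq\sin^2(\pi/(2q))\geq q^{-2}$. Hence
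\begin{equation}\label{weights}
 E_\xi\geq E/q^2,\qquad E_{x_j}\leq E\quad(j=1,\ldots,N).
\end{equation}
Set $M=1+289k^2q^2$ and $\varepsilon=2k/M=12q^2\lambda$, and define
\begin{equation}\label{defV}
 V=E+\varepsilon P(w,v),\qquad P=P_\xi-\frac1{2Nq^2}\sum_{j=1}^NP_{x_j}.
\end{equation}
Lemma~\ref{Lem: bound} gives $|P(u,g)|\leq12\|u\|_\Phi\|g\|_{\ell^\infty}$. Since $\|f\|_{\ell^\infty}\leq\sqrt2\,k|v(\xi)|$, it follows that
\[
 |P(w,v)|\leq6E,\qquad
 |P(w,f)|\leq17k|v(\xi)|\sqrt E\leq\frac E{4q^2}+289k^2q^2v(\xi)^2 .
\]
As $M\geq34k$, we have $\varepsilon\leq1/17$, and the first bound yields $\frac12E\leq V\leq\frac32E$. The second bound, Lemma~\ref{Lem: identity} and \eqref{weights} yield
\[
 \frac{\dd}{\dd t}P(w,v)\leq Mv(\xi)^2-\frac E{4q^2}-\frac{|B^*z|^2}{2Nq^2}.
\]
Since $\varepsilon M=2k$, the terms in $v(\xi)^2$ cancel when we add $\dot E$:
\begin{equation}\label{Lyapunov}
 \dot V\leq-3\lambda E-\frac{6\lambda}N|B^*z|^2\leq-2\lambda V-\frac{6\lambda}N|B^*z|^2 .
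\end{equation}
Multiplying by $2e^{2\lambda t}$ and integrating, we obtain
\begin{equation}\label{key}
 e^{2\lambda\tau}\|S(\tau)z^0\|_X^2+\frac{12\lambda}N\int_0^\tau e^{2\lambda t}|B^*S(t)z^0|^2\dd t\leq3\|z^0\|_X^2,
 \qquad\forall\,z^0\in\mathcal D(A).
\end{equation}
By density, $\|S(\tau)\|_{\mathcal L(X)}\leq\sqrt3\,e^{-\lambda\tau}$.

Now let $z^0$ and $\alpha$ be as in the statement, and let $y\in\mathcal D(A^*)$. By \eqref{adjoint}, $Jy\in\mathcal D(A)$ and $|B^*S^*(t)y|=|B^*S(t)Jy|$. The Cauchy-Schwarz inequality and \eqref{key}, applied to $Jy$, give
\[
 \left|\int_0^\tau\alpha(t)\cdot B^*S^*(\tau-t)y\,\dd t\right|
 \leq\left(\frac N{4\lambda}\int_0^\tau e^{-2\lambda(\tau-t)}|\alpha(t)|^2\dd t\right)^{1/2}\|y\|_X .
\]
Thus the right-hand side of \eqref{solution} is a linear functional of $y$, defined on a dense subspace of $X$, whose norm is at most the right-hand side of \eqref{fading}. It is represented by a unique $z(\tau)\in X$, which satisfies \eqref{fading}. Finally, \eqref{ISS} follows from $\int_0^\tau e^{-2\lambda(\tau-t)}\dd t\leq1/(2\lambda)$.
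\end{IEEEproof}

\begin{remark}
The solution is continuous with values in $X$. Indeed, by \eqref{adjoint} and \eqref{key}, the map $y\mapsto B^*S^*(\cdot)y$ extends to a bounded operator $\Psi:X\to L^2(0,\infty;\mathbb R^N)$. Then $z(\tau)=S(\tau)z^0+\Psi^*[\alpha(\tau-\cdot)]$, with $\alpha$ extended by zero to negative times, and translations are continuous in $L^2$.
\end{remark}

The parity condition cannot be dropped. For $\xi=2/3$ and $\alpha=0$, the function
\[
 w(x,t)=\cos(9\pi^2t/4)\sin(3\pi x/2)
\]
vanishes at $\xi$ and solves \eqref{beam} with constant positive energy. More generally, Theorem~\ref{Th: stability} omits no valid location, in agreement with \cite{AT00}.

\begin{myproposition}\label{Prop: sharp}
If $\xi\in(0,1]$ is not a fraction with odd numerator, then $\|S(\tau)\|_{\mathcal L(X)}=1$ for all $\tau\geq0$. Consequently, \eqref{ISS} fails for every choice of positive constants $C_1$, $C_2$ and $\lambda$.
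\end{myproposition}

A proof is included in Appendix~A.

We turn to set-point regulation. For $\overline\alpha\in\mathbb R^N$, the steady-state shape $\overline w^d\in\Phi$ is defined by $\langle\overline w^d,\phi\rangle_\Phi=\sum_j\overline\alpha_j\phi(x_j)$ for all $\phi\in\Phi$. Let $\overline z=(\overline w^d,0)$. The next statement recovers \cite[Corollary~5]{BZZ}.

\begin{mycorollary}\label{Cor: regulation}
Under the assumptions of Theorem~\ref{Th: stability}, estimates \eqref{fading} and \eqref{ISS} hold with $z$, $z^0$ and $\alpha$ replaced by $z-\overline z$, $z^0-\overline z$ and $\alpha-\overline\alpha$. If $\alpha(t)\to\overline\alpha$ as $t\to\infty$, then $z(t)\to\overline z$ in $X$, and $w(\cdot,t)\to\overline w^d$ uniformly on $[0,1]$.
\end{mycorollary}
\begin{IEEEproof}
By \eqref{adjoint}, the first component of $A^*(y_1,y_2)$ is $-y_2$. Hence $\frac{\dd}{\dd t}\langle\overline z,S^*(t)y\rangle_X=-\overline\alpha\cdot B^*S^*(t)y$ for $y\in\mathcal D(A^*)$. Integrating shows that the constant $\overline z$ satisfies \eqref{solution} with initial state $\overline z$ and input $\overline\alpha$. By linearity, Theorem~\ref{Th: stability} applies to $z-\overline z$. If the input tends to zero, so does the integral in \eqref{fading}.
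\end{IEEEproof}

\section{Conclusion}\label{Sec: Conclusion}
For a damper at $p/q$ with $p$ odd, input-to-state stability of the beam follows from the single inequality \eqref{Lyapunov} for the explicit functional \eqref{defV}. The argument applies to every gain $k>0$ and every placement of the other actuators, and it treats interior and end-point dampers alike. It requires no observability inequality, transfer function, resolvent estimate or knowledge of the closed-loop spectrum. The constants have not been optimized.

\section{Appendices}
\subsection{Proof of Proposition~\ref{Prop: sharp}}
We first note that $\inf_n|\varphi_n(\xi)|=0$. If $\xi=p/q$ with $p$ even and $q$ odd, take $n=(q+1)/2$. If $\xi$ is irrational, use the density of $(n\xi)_{n\geq1}$ modulo $1$.

Let $(w,v)=S(t)z^0$, where $z^0=(\varphi_n/\omega_n,0)$ is a unit vector in $\mathcal D(A)$. From $\dot E=-2kv(\xi)^2$ we get $|v_n|\leq1$ and $2k\int_0^\tau v(\xi)^2\dd t\leq1$. By \eqref{defA},
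\[
 \frac{\dd}{\dd t}\bigl(\omega_n^2w_n^2+v_n^2\bigr)=-2k\varphi_n(\xi)v(\xi)v_n .
\]
Integration and the Cauchy-Schwarz inequality give $\|S(\tau)z^0\|_X^2\geq1-\sqrt{2k\tau}\,|\varphi_n(\xi)|$. Taking the supremum over $n$ shows that the contraction $S(\tau)$ has norm $1$.

\subsection{Steady-state Approximation of a Point Force}
The feedforward design in \cite{BZZ} also uses a static approximation result \cite[Theorem~2]{BZZ}, which admits a short direct proof. Let $x_j\in(0,1)$ and $a\in\mathbb R$. Let $\psi^m$ and $u$ satisfy the boundary conditions \eqref{BC} and
\[
 \psi^m_{xxxx}=a\,\frac{\sin m(x-x_j)}{\pi(x-x_j)},\qquad u_{xxxx}=a\,\delta(x-x_j).
\]
The assertion is that $d^m=\psi^m-u$ tends to zero in $C^1([0,1])$ as $m\to\infty$. Integrating from $x$ to $1$ gives, for $x\neq x_j$,
\[
 d^m_{xxx}(x)=a\left(\mathbf 1_{\{x<x_j\}}-\frac1\pi\int_{m(x-x_j)}^{m(1-x_j)}\frac{\sin s}s\,\dd s\right).
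\]
Since $\int_0^r s^{-1}\sin s\,\dd s$ is bounded and tends to $\pm\pi/2$ as $r\to\pm\infty$, dominated convergence gives $\|d^m_{xxx}\|_{L^1}\to0$. The other three boundary conditions imply
\[
 \max|d^m|\leq\max|d^m_x|\leq\max|d^m_{xx}|\leq\|d^m_{xxx}\|_{L^1},
\]
so the convergence holds even in $C^2([0,1])$.

\begin{thebibliography}{99}
\bibitem{BZZ} A.~Badkoubeh, J.~Zheng, and G.~Zhu, ``Flatness-based deformation control of an Euler-Bernoulli beam with in-domain actuation,'' arXiv:1506.01434, 2015.

\bibitem{AT00} K.~Ammari and M.~Tucsnak, ``Stabilization of Bernoulli-Euler beams by means of a pointwise feedback force,'' \emph{SIAM J. Control Optim.}, vol.~39, pp.~1160--1181, 2000.

\bibitem{CDKP} G.~Chen, M.~C. Delfour, A.~M. Krall, and G.~Payre, ``Modeling, stabilization and control of serially connected beams,'' \emph{SIAM J. Control Optim.}, vol.~25, pp.~526--546, 1987.

\bibitem{AT01} K.~Ammari and M.~Tucsnak, ``Stabilization of second order evolution equations by a class of unbounded feedbacks,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~6, pp.~361--386, 2001.

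\bibitem{Rebarber} R.~Rebarber, ``Exponential stability of coupled beams with dissipative joints: a frequency domain approach,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~1--28, 1995.

\bibitem{AS} K.~Ammari and A.~Sa\"{\i}di, ``Optimal location of the actuator for the pointwise stabilization at high frequencies of a Bernoulli-Euler beam,'' \emph{Control Cybernet.}, vol.~31, no.~1, 2002.

\bibitem{Ammari} K.~Ammari, ``Uniform stabilization of beams by means of a pointwise feedback,'' \emph{Differential Integral Equations}, vol.~14, pp.~1153--1167, 2001.

\bibitem{HZ} A.~Haraux and E.~Zuazua, ``Decay estimates for some semilinear damped hyperbolic problems,'' \emph{Arch. Ration. Mech. Anal.}, vol.~100, pp.~191--206, 1988.

\bibitem{KZ} V.~Komornik and E.~Zuazua, ``A direct method for the boundary stabilization of the wave equation,'' \emph{J. Math. Pures Appl.}, vol.~69, pp.~33--54, 1990.

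\bibitem{Coron26} J.-M. Coron, ``Strict Lyapunov function for the one-dimensional linear wave equation with a locally distributed damping,'' arXiv:2607.13811, 2026.

\bibitem{SK} Y.~Shizuta and S.~Kawashima, ``Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation,'' \emph{Hokkaido Math. J.}, vol.~14, pp.~249--275, 1985.

\bibitem{Humpherys} J.~Humpherys, ``Admissibility of viscous-dispersive systems,'' \emph{J. Hyperbolic Differ. Equ.}, vol.~2, pp.~963--974, 2005.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, pp.~73--82, 1974.

\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. New York: Springer, 1983.
\end{thebibliography}

\end{document}
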